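# Equilibrium Asset Pricing Under Short-Sale and Margin Constraints Is PPAD-Complete, Even with Homogeneous Beliefs and a Single Factor

Claude

*Autonomous unpublished manuscript*

We study the mean–variance capital asset pricing model in which short sales are prohibited and purchases are subject to a margin requirement $m$. Without the margin requirement, the equilibrium is unique and solves a convex program. We prove that, for every fixed rational $m$ with $0<m<1$, finding prices that clear each of $J$ stock markets within a relative error $1/J$ is PPAD-complete, and deciding whether the equilibrium is unique is coNP-hard. Both results hold when investors differ only in their nonnegative endowments, the covariance matrix has single-index form, and all betas and expected payoffs are arbitrarily close to common values. If investors may disagree slightly about expected payoffs, the search problem is PPAD-complete for a small constant error.

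**Keywords:** Equilibrium pricing; margin requirement; short-sale constraint; PPAD; uniqueness; tâtonnement.

## 1. Introduction

The capital asset pricing model (CAPM) gives equilibrium prices by a formula, provided that investors can sell short and borrow without limit. Actual investors face restrictions on both. It is therefore natural to ask whether the equilibrium of a restricted market is still unique, and whether it can be found efficiently.

Tong *et al.* (2017a) answered both questions for a ban on short sales, in the heterogeneous-belief model of Jarrow (1980). They showed that the equilibrium is unique, that its prices are multipliers of a convex quadratic program, and that tâtonnement is a subgradient method for the dual program. Their argument needs unlimited borrowing, which makes the demand for stocks independent of wealth. Limited borrowing alone is also manageable: with common beliefs, it changes the pricing formula by one scalar (Black, 1972; Frazzini and Pedersen, 2014).

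Less is known when the two restrictions act together. Markowitz (2005) showed that the market portfolio can be inefficient when investors can neither borrow nor sell short. Tong *et al.* (2017b) proposed an algorithm for markets with margin requirements and gave conditions for its asymptotic convergence. To our knowledge, the complexity of computing the equilibrium has remained open.

In this paper, we show that the two restrictions together make the CAPM as hard as a general fixed-point problem. Fix any rational margin requirement strictly between zero and one, and prohibit short sales. Clearing all $J$ stock markets within a relative error $1/J$ is then complete for the class PPAD of Papadimitriou (1994), and deciding uniqueness is coNP-hard. Under standard complexity assumptions, there is thus no polynomial-time pricing algorithm and no efficiently checkable characterization of uniqueness.

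These results do not need heterogeneous beliefs or unusual assets. All investors have the same mean–variance utility, and payoffs follow the single-index model of Sharpe (1963). Risk aversion, market volatility and residual volatility can be prescribed in advance, for example as $2$, $15\%$ and $25\%$. All betas are as close to one as desired. With an arbitrarily small disagreement about expected payoffs, hardness holds for a constant clearing error.

PPAD-hardness is known for several classes of exchange economies (see, e.g., Chen *et al.*, 2009, 2017). Those reductions give traders different utility functions, designed for the instance at hand. Kirman and Koch (1986) obtained essentially arbitrary excess demand from identical but specially constructed preferences. In finance, multiple equilibria can arise from general mean–variance preferences (Bottazzi *et al.*, 1998) or from portfolio constraints (Basak *et al.*, 2008). In our markets the preferences are the textbook ones, and, apart from its size, the instance enters only through the distribution of endowments.

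We reduce from the threshold games of Papadimitriou and Peng (2021), using the hardness theorem of Deligkas *et al.* (2024). Chen *et al.* (2022) previously used these games for matching markets. Two economic effects in our construction are also well known. Investors who are short of funds prefer high betas (Black, 1972; Frazzini and Pedersen, 2014), and leverage multiplies the effect of a capital gain on demand (Brunnermeier and Pedersen, 2009). We use the first to split the market into clienteles and the second to carry signals between them. The main work is to build a switch from a single risk factor and to prove that every approximate equilibrium has the intended form.

Section 2 describes the model, and Sec. 3 constructs the markets. Their equilibria are analyzed in Sec. 4. The complexity results are derived in Sec. 5, and Sec. 6 concludes.

## 2. The Model

There are $K$ investors, $J$ stocks and a riskless asset, called cash, whose price and payoff are normalized to one. Investor $k$ is endowed with $n_0^k>0$ units of cash and a vector $N^k\ge0$ of stocks. The supply $N=\sum_kN^k$ has positive entries $N_j$. At prices $P\ge0$, her wealth is $W^k(P)=n_0^k+P^\top N^k$.

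She has risk aversion $\alpha^k>0$, expected payoffs $\mu^k$ and a positive definite covariance matrix $\Sigma^k$. After cash is eliminated through the budget equation, her problem is

$$
\max_{\Phi\ge0}\ (\mu^k-P)^\top\Phi-\frac{\alpha^k}{2}\Phi^\top\Sigma^k\Phi
\quad\text{subject to}\quad m\,P^\top\Phi\le W^k(P). \tag{1}
$$

Thus she must finance at least a fraction $m$ of her stock position herself. The case $m=0$ is the no-short-sale model of Tong *et al.* (2017a).

For $m>0$, put $L=1/m$ and call $LW^k(P)$ her *buying power*. A feasible $\Phi$ solves (1) if and only if there is a multiplier $t_k\ge1$ such that

$$
\begin{aligned}
&\mu^k-\alpha^k\Sigma^k\Phi\le t_kP,\quad\text{with equality for every stock held},\\
&P^\top\Phi=LW^k(P)\quad\text{if }t_k>1.
\end{aligned}\tag{2}
$$

We call the entries of $\mu^k-\alpha^k\Sigma^k\Phi$ her *valuations*. The solution $\Phi^k(P)$ is unique. Let $Z(P)=\sum_k\Phi^k(P)-N$.

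**Definition 2.1.** A vector $P\ge0$ is an *$\varepsilon$-equilibrium* if $Z_j(P)\le\varepsilon N_j$ for all $j$, and $Z_j(P)\ge-\varepsilon N_j$ whenever $p_j>0$. An *equilibrium* is a $0$-equilibrium.

At an equilibrium the cash market clears by Walras' law. Zero prices will not occur in the markets that we construct.

Fix positive rationals $\alpha,\sigma^2,s^2,\eta$ and a rational $m\in(0,1)$. Put $A=\alpha\sigma^2$.

**Definition 2.2.** A market is *$\eta$-uniform* if

1. all investors have $\alpha^k=\alpha$, $\mu^k=\mu$ and $\Sigma^k=\sigma^2\beta\beta^\top+s^2I$;
2. $|\beta_j-1|\le\eta$ and $|\mu_j-(1+A)|\le\eta$ for every stock $j$;
3. each investor's endowment, valued at unit prices, lies between $m/5$ and $3$.

Our markets will simulate the following systems.

**Definition 2.3.** A *network* with $n$ nodes consists of a rational $n\times n$ matrix $B$, whose absolute row and column sums are at most one, and a rational vector $b\in[-1,1]^n$. The *input* of node $i$ is $I_i(z)=(Bz+b)_i$. A vector $z\in[0,1]^n$ is a *$\tau$-solution* if, for all $i$,

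$$
I_i(z)>\tau\ \Rightarrow\ z_i=1,\qquad I_i(z)<-\tau\ \Rightarrow\ z_i=0.
$$

It is *$\tau$-strict* if $z\in\{0,1\}^n$ and $(2z_i-1)I_i(z)>\tau$ for all $i$.

We write $B=B^+-B^-$ for the decomposition into entrywise positive and negative parts.

## 3. The Construction

Investors come in *types*, whose members have equal endowments and hence equal demands. Stocks come in *sectors*, whose members have the same expected payoff, beta and supply. Each type will hold a *home sector* of its own.

Node $i$ is represented by a small additional sector, called a *bridge*, for which a *gate* type and a *bidder* type compete. When the gates lose the bridge, they spend more on their home sector, and its price rises. A chain of *relay* types passes this price change on. Each relay type is endowed with the home sector of its predecessor and, because it buys on margin, can be $L$ times as numerous. The bidders at the end of the chain are so numerous that buying the bridge hardly affects their budgets. Signals therefore travel essentially in one direction.

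Let a network and $\tau\in(0,1)$ be given. Constants in $O(\cdot)$ depend only on $m,\alpha,\sigma,s$.

**Step 0: Parameters.** Let $\delta\le\gamma\tau/n^2$ be the reciprocal of an integer, where $\gamma>0$ is a sufficiently small constant depending only on $m,\alpha,\sigma,s,\eta$. Set

$$
\theta=\delta^4,\qquad h=\delta^{10},\qquad\varepsilon=\delta^{16}.
$$

Let $D$ be the least integer with $L^D\ge\delta^{-5}$. Since $D=O(\log(1/\delta))$, we may assume that $n(D+2)\delta\le1/4$ and that $D\delta$ is as small as needed.

**Step 1: Types.** Node $i$ has a *block* of types: the gate $g_i=(i,0)$, the relays $(i,1),\dots,(i,D)$, and the bidder $c_i$. Write $L=L_1/L_2$ with positive integers $L_1,L_2$. Type $k$ has $R_k$ members and a *location* $f_k$, where

$$
\begin{aligned}
R_{c_i}&=L_1^D,& f_{c_i}&=\tfrac12-(i-1)(D+2)\delta,\\
R_{(i,d)}&=4L_1^dL_2^{D-d},& f_{(i,d)}&=f_{c_i}-(d+1)\delta\qquad(0\le d\le D).
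\end{aligned}
$$

These locations lie in $(1/4,1/2]$ and are at least $\delta$ apart. One further type, the *lenders*, has index $0$, location $f_0=1$ and $R_0=\varepsilon^{-1}\sum_{k\ne0}R_k$ members. No type has fewer members than a gate type, and $R_{g_i}/R_{c_i}\le4\delta^5$.

**Step 2: Sectors.** From here to the end of Sec. 4, $k,l$ index types and $j$ indexes sectors. Each sector contains $R_0/\varepsilon$ stocks and is assigned a pair $(f,f')$. The home sector of type $k$, also denoted by $k$, has the pair $(f_k,f_k)$. The bridge $a_i$ has the pair $(f_{g_i},f_{c_i})$. A sector $j$ with pair $(f,f')$ has

$$
\mu_j=1+A+A\delta^2(1-ff'),\qquad\beta_j=1+\delta^2(2-f-f').
$$

With $T(F)=1+A(1-F)+A\delta^2(1-F)^2$, these choices give

$$
v_j(F):=\mu_j-A\beta_jF=T(F)-A\delta^2(F-f)(F-f'). \tag{3}
$$

An investor with factor exposure $F=\beta^\top\Phi$ who holds $\phi$ shares of a stock in sector $j$ values that stock at $v_j(F)-\alpha s^2\phi$.

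**Step 3: Supplies.** Put $x_{g_i}=f_{g_i}/(\beta_{g_i}+h\beta_{a_i})$, and $x_k=f_k/\beta_k$ for every other type. Home sector $k$ has total supply $R_kx_k$, and bridge $a_i$ has total supply $hR_{g_i}x_{g_i}$. Supplies and endowments are always spread evenly over the stocks of a sector. In particular, each stock has supply at most $\varepsilon$.

**Step 4: Endowments.** Put

$$
\omega=(1-\theta)^D,\qquad\chi_i=\frac{A\delta^3\beta_{a_i}x_{g_i}}{T(f_{g_i})}.
$$

Note that $\chi_i$ lies between two positive constant multiples of $\delta^3$. For a vector $u$ indexed by home sectors, write $\xi_i=u_{(i,D)}/\omega$. Define a nonnegative matrix $E$ and offsets $e_k$, for $k\neq0$, by

$$
\begin{aligned}
(Eu)_{g_i}&=\delta(B^-\xi)_i,& e_{g_i}&=h,\\
(Eu)_{(i,d)}&=(1-\theta)u_{(i,d-1)},& e_{(i,d)}&=0\qquad(1\le d\le D),\\
(Eu)_{c_i}&=(1-\chi_i)\xi_i+\chi_i\delta(B^+\xi)_i,& e_{c_i}&=\chi_i\delta hb_i.
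\end{aligned}\tag{4}
$$

Each member of type $k\ne0$ receives $mx_kE_{kl}$ shares of home sector $l$ and $mx_k(1+e_k-\sum_lE_{kl})$ units of cash. Each lender receives one unit of cash and an equal part of all remaining shares.

Let $p_j=1+u_j$ be the average price in sector $j$. The buying power of a member of type $k\ne0$ is then

$$
x_k\bigl(1+e_k+(Eu)_k\bigr). \tag{5}
$$

We check that these endowments are admissible. Since $(D+1)\theta\le\chi_i/2$, we have $(1-\chi_i/2)/\omega\le1-\theta$. Hence

$$
\sum_lE_{kl}\le1-\theta\qquad(k\ne0). \tag{6}
$$

Cash endowments are therefore positive, because $|e_k|\le h<\theta$.

For $d<D$, the relays $(i,d+1)$ receive no more than the supply of sector $(i,d)$, because $mR_{(i,d+1)}=R_{(i,d)}$ and $x_{(i,d+1)}\le x_{(i,d)}$. By the bound on the column sums of $B$, gates and bidders together receive at most $(1/8+O(\delta))R_{(i,D)}$ shares of sector $(i,D)$. Its supply exceeds $R_{(i,D)}/5$. Thus the lenders' endowments are nonnegative.

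The market is $\eta$-uniform. Since $m$ is fixed, it can be written down, investor by investor and stock by stock, in time polynomial in $1/\delta$ and the size of the network.

## 4. Equilibrium Analysis

In this section, we show that the equilibria of the market solve the network. Let $y_{kj}$ be the number of shares of sector $j$ held by one member of type $k$, and put

$$
F_k=\sum_j\beta_jy_{kj},\qquad r_{kj}=\frac{v_j(F_k)}{t_k}.
$$

Thus $r_{kj}$ is the reservation price of type $k$ for sector $j$. We begin with coarse estimates.

**Lemma 4.1.** *At every $\varepsilon$-equilibrium, all prices are positive, $t_0=1$, and $1<t_k=O(1)$ for $k\ne0$. Moreover,*

$$
u_0=O(\varepsilon),\qquad u_j=O(\delta^2),\qquad F_k=f_k+O(\delta^2), \tag{7}
$$

$$
r_{kj}\le p_j+O(\varepsilon),\qquad r_{kj}=p_j+O(\varepsilon)\ \text{ if }y_{kj}>0, \tag{8}
$$

$$
\sum_jp_jy_{kj}=x_k\bigl(1+e_k+(Eu)_k\bigr)+O(\varepsilon)\qquad(k\ne0). \tag{9}
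$$

**Proof.** By (3), $v_0(F)=1+A(1-F)$, and $v_j(F)=v_0(F)+O(\delta^2)$ for bounded $F$.

Nobody holds more than $2\varepsilon$ shares of any stock, so valuations equal $v_j(F_k)+O(\varepsilon)$. Sector $0$ has supply $R_0$, and all other sectors together have supply at most $\varepsilon R_0$. Hence $F_0\le1+O(\varepsilon)$, and lenders value every stock positively. By (2), all prices are positive. Every stock market therefore clears within relative error $\varepsilon$.

An investor who holds a stock of sector $j$ has $v_j(F_k)\ge0$. It follows that $\sum_jy_{kj}\le F_k=O(1)$ for all $k$. Every stock has a holder. Applying (2) to that holder shows that its price exceeds that of any other stock in the sector by at most $2\alpha s^2\varepsilon$. This proves (8), and shows that a member of type $k$ spends $\sum_jp_jy_{kj}+O(\varepsilon)$.

The types $k\ne0$ together hold $O(\varepsilon R_0)$ shares. Thus $y_{00}=1+O(\varepsilon)$ and $F_0=1+O(\varepsilon)$. A lender pays at most her valuation for each share, so she spends at most $1+O(\delta^2)<L$. Her margin constraint is slack, which gives $t_0=1$ and $u_0=O(\varepsilon)$.

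Applying (8) to the lenders gives $p_j\ge1-O(\delta^2)$. Applying it to a holder $k$ of sector $j$ gives $p_j\le r_{k0}+O(\delta^2)\le1+O(\delta^2)$.

Finally, let $k\ne0$. Its buying power (5) is $f_k+O(\delta^2)$, so $F_k\le2/3$ and $v_0(F_k)\ge1+A/3$. Since $r_{k0}\le1+O(\varepsilon)$, we have $t_k>1$. The margin constraint binds, which gives (9) and $F_k=f_k+O(\delta^2)$. In particular, type $k$ holds some sector, and (8) gives $t_k=O(1)$. □

Call a sector *foreign* to type $k$ unless it is the home sector of $k$, or it is $a_i$ and $k\in\{g_i,c_i\}$. If sector $j$ is foreign to $k$, both entries of its pair lie on the same side of $f_k$, at distance at least $\delta$. Hence, whenever $F=f_k+O(\delta^2)$,

$$
v_k(F)-v_j(F)=A\delta^2\bigl[(F-f)(F-f')-(F-f_k)^2\bigr]\ge\tfrac12A\delta^4. \tag{10}
$$

For a bridge and its two competing types, (3) gives the identities

$$
v_{a_i}(F)-v_{g_i}(F)=A\delta^3(F-f_{g_i}),\qquad
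v_{a_i}(F)-v_{c_i}(F)=-A\delta^3(F-f_{c_i}). \tag{11}
$$

At an $\varepsilon$-equilibrium $P$, let $z_i=z_i(P)\in[0,1]$ be the fraction of the total demand for $a_i$ that comes from the bidders $c_i$. The next lemma uses a maximum principle to show that the market separates into clienteles.

**Lemma 4.2.** *At every $\varepsilon$-equilibrium, no type holds a foreign sector, and*

$$
\begin{gathered}
u_j=O(\delta^5),\qquad y_{kk}=x_k+O(\varepsilon),\qquad r_{kk}=p_k+O(\varepsilon),\\
y_{g_ia_i}=hx_{g_i}(1-z_i)+O(\varepsilon),\qquad y_{c_ia_i}=O(\delta^5h).
\end{gathered}\tag{12}
$$

**Proof.** By Lemma 4.1 and (10), there is a constant $\gamma'>0$ such that

$$
u_k\ge u_j+\gamma'\delta^4\quad\text{whenever type }k\text{ holds a foreign sector }j. \tag{13}
$$

Let $U=u_k$ be the largest price deviation among home sectors. If $k=0$ or $U\le0$, then $U\le O(\varepsilon)$. Otherwise, (13) shows that no other type holds sector $k$, so $y_{kk}=x_k+O(\varepsilon)$. By (6) and (9),

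$$
x_k(1+U)\le x_k\bigl(1+h+(1-\theta)U\bigr)+O(\varepsilon).
$$

Thus $U\le O(h/\theta)=O(\delta^6)$.

Next let $-U'=u_k$ be the smallest deviation among home sectors. Again we may assume that $k\ne0$ and $U'>0$. By (13), type $k$ holds no home sector other than its own. Each of its members holds at most $h$ shares of each bridge, since $R_k\ge R_{g_i}$. Hence

$$
x_k\bigl(1-h-(1-\theta)U'\bigr)\le x_k(1-U')+O(nh).
$$

Since $n\le1/\delta$, we obtain $U'=O(nh/\theta)=O(\delta^5)$.

All home sectors therefore have $u_k=O(\delta^5)$. By (13), each is held only by its own type. This gives the estimates for $y_{kk}$ and $r_{kk}$.

By (7) and (11), both $r_{g_ia_i}$ and $r_{c_ia_i}$ equal $1+O(\delta^5)$. Thus $u_{a_i}\ge-O(\delta^5)$ by (8), and (13) excludes every holder of $a_i$ other than $g_i$ and $c_i$. One of these two holds it, so $u_{a_i}=O(\delta^5)$. The last two estimates follow from market clearing and $R_{g_i}/R_{c_i}\le4\delta^5$. □

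We now compare the two reservation prices for a bridge. The comparison does not assume optimality, so we can also use it to construct equilibria.

**Lemma 4.3.** *Suppose that sector prices, holdings and numbers $t_k\ge1$ satisfy (9) and (12) for some $z\in[0,1]^n$, and that no type holds a foreign sector. Then*

$$
r_{c_ia_i}-r_{g_ia_i}=\chi_i\delta h\bigl(I_i(z)+O(\delta)\bigr). \tag{14}
$$

**Proof.** Write $\approx$ for equality up to $O(\delta^5h)$, and note that $D\varepsilon\le\delta^5h$.

For the relays, (9) reads $u_{(i,d)}=(1-\theta)u_{(i,d-1)}+O(\varepsilon)$. Hence $\xi_i\approx u_{g_i}$. For the gates and bidders, (4), (9) and (12) give

$$
u_{g_i}\approx hz_i+\delta(B^-\xi)_i, \tag{15}
$$

$$
u_{c_i}\approx(1-\chi_i)u_{g_i}+\chi_i\delta\bigl((B^+\xi)_i+hb_i\bigr). \tag{16}
$$

The row sums of $B^-$ are at most one. So (15) implies first that $\|\xi\|_\infty=O(h)$, and then that $\|\xi-hz\|_\infty=O(\delta h)$.

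By Step 3 and (12),

$$
F_{g_i}=f_{g_i}-\beta_{a_i}x_{g_i}hz_i+O(\varepsilon),\qquad F_{c_i}\approx f_{c_i}.
$$

Since $r_{g_ig_i}=1+O(\delta^5)$, we also have $t_{g_i}=T(f_{g_i})+O(\delta^5)$. The identities (11) and the definition of $\chi_i$ now yield

$$
r_{g_ia_i}\approx1+u_{g_i}-\chi_ihz_i,\qquad r_{c_ia_i}\approx1+u_{c_i}.
$$

Subtracting, and using (16) and then (15), we obtain

$$
\begin{aligned}
r_{c_ia_i}-r_{g_ia_i}
&\approx-\chi_i(u_{g_i}-hz_i)+\chi_i\delta\bigl((B^+\xi)_i+hb_i\bigr)\\
&\approx\chi_i\delta\bigl((B\xi)_i+hb_i\bigr).
\end{aligned}
$$

The last expression is $\chi_i\delta h(I_i(z)+O(\delta))$. Because $\chi_i$ has order $\delta^3$, the accumulated error $O(\delta^5h)$ is also $\chi_i\delta h\cdot O(\delta)$. □

**Theorem 4.4.** *The $\eta$-uniform market of Sec. 3, with $\varepsilon=\delta^{16}$, has the following properties.*

1. *For every $\varepsilon$-equilibrium $P$, the vector $z(P)$ is a $\tau$-solution of the network.*
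2. *For every $\tau$-strict $z$, there is exactly one equilibrium $P$ with $z(P)=z$.*

**Proof.** Suppose that $I_i(z(P))>\tau$. By (14), $r_{c_ia_i}-r_{g_ia_i}\ge\chi_i\delta h\tau/2$. This bound has order $\delta^{14}\tau$ and so dominates every $O(\varepsilon)$ term. If the gates held $a_i$, then (8) would give $r_{c_ia_i}-r_{g_ia_i}\le O(\varepsilon)$, a contradiction. Hence $z_i(P)=1$. In the same way, $I_i(z(P))<-\tau$ implies $z_i(P)=0$. This proves part 1.

Now let $z$ be $\tau$-strict. By Lemma 4.2, an equilibrium with $z(P)=z$ has only one possible allocation. Each type holds all of its home sector, and $a_i$ is held entirely by $c_i$ if $z_i=1$ and by $g_i$ if $z_i=0$. In this allocation, $F_k=f_k+O(h)$.

Let $w_j>0$ be the valuation of a stock in sector $j$ by its holders in this allocation. By (2) and Lemma 4.1, the prices within each sector must be equal, $p_0=w_0$, and

$$
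p_{a_i}=(w_{a_i}/w_k)\,p_k\quad\text{if type }k\text{ holds }a_i.
$$

Put $\kappa_k=w_{a_i}y_{ka_i}/(w_kx_k)$ for such a type, and $\kappa_k=0$ otherwise. Then $0\le\kappa_k=O(h)$. The margin constraints of the types $k\ne0$ must bind, which means that

$$
u_k=\frac{e_k-\kappa_k+(Eu)_k}{1+\kappa_k}\qquad(k\ne0). \tag{17}
$$

By (6), the right-hand side is a contraction in the maximum norm. So (17) has a unique solution, and there is at most one equilibrium with $z(P)=z$.

Conversely, define prices by these equations and set $t_k=w_k/p_k$. The solution of (17) is $O(h/\theta)$, and $w_{a_i}/w_k=1+O(h)$ by (11). Thus every $u_j$ is $O(\delta^5)$. We have $t_0=1$, with a slack margin constraint. For $k\ne0$ we have $t_k=T(f_k)+O(\delta^5)>1$, with a binding constraint. Conditions (9) and (12) hold, and (2) holds with equality for all stocks held.

It remains to check that $r_{kj}\le p_j$ when type $k$ does not hold sector $j$. For a foreign sector, this follows from (10) and (12). For a bridge, (14) and strictness show that the reservation price of the losing type is below that of the holder by at least $\chi_i\delta h\tau/2$. The holder's reservation price is $p_{a_i}+O(\varepsilon)$, so the inequality holds here too. All portfolios are optimal and all markets clear. □

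## 5. Complexity Results

### 5.1. *Computing an equilibrium*

We first record the upper bound, which holds for arbitrary beliefs.

**Proposition 5.1.** *Every market of Sec. 2 has an equilibrium. For rational data and rational $\varepsilon>0$, finding an $\varepsilon$-equilibrium is in PPAD.*

**Proof.** All constants in this proof can be chosen with polynomial bit length. Let $\lambda>0$ be a lower bound on the eigenvalues of all $\alpha^k\Sigma^k$. Comparison with $\Phi=0$ gives $\|\Phi^k(P)\|\le2\|\mu^k\|/\lambda$ for $P\ge0$. Choose $\bar p>0$ above all valuations on these balls. By (2), nobody holds a stock priced at $\bar p$.

Let $P,P'\in[0,\bar p]^J$ with $\|P-P'\|\le\rho\le1$. Because wealth is at least $n_0^k>0$, the portfolio $\Phi^k(P)/(1+C\rho)$ is feasible at $P'$ for a suitable $C$. The same holds with $P$ and $P'$ interchanged. The scaled portfolio is therefore within $C'\rho$ of the optimal value at $P'$. Strong concavity gives

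$$
\|Z(P)-Z(P')\|\le C''\sqrt\rho. \tag{18}
$$

Also, $Z$ is computable in polynomial time by convex quadratic programming (Kozlov *et al.*, 1980).

Let $\Psi(P)$ be the projection of $P+Z(P)$ onto $[0,\bar p]^J$. It has a fixed point by Brouwer's theorem, and every fixed point is an equilibrium. For a polynomially computable and polynomially continuous self-map of a box, finding a point moved by at most a given $\rho>0$ is in PPAD (Etessami and Yannakakis, 2010, Proposition 2.2).

Given such a point $P$, put $P'=\Psi(P)$. If $p'_j>0$, then $Z_j(P)\ge-\rho$. If $p'_j<\bar p$, then $Z_j(P)\le\rho$. If $p_j'=\bar p$, then $Z_j(P')<0$. By (18), $P'$ is an $\varepsilon$-equilibrium for a suitable $\rho$ of polynomial bit length. □

For the lower bounds we use the following result of Deligkas *et al.* (2024, Theorem 4.23). Fix $0<\kappa<1/6$. Given a directed graph with in- and out-degrees at most two, it is PPAD-hard to find $z\in[0,1]^n$ such that, for all $i$,

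$$
\sum_{l\to i}z_l<\tfrac12-\kappa\ \Rightarrow\ z_i\ge1-\kappa,\qquad
\sum_{l\to i}z_l>\tfrac12+\kappa\ \Rightarrow\ z_i\le\kappa. \tag{19}
$$

**Theorem 5.2.** *Fix any rational $m\in(0,1)$ and any positive rationals $\alpha,\sigma^2,s^2,\eta$. Finding a $(1/J)$-equilibrium of an $\eta$-uniform market with $J$ stocks is PPAD-complete.*

**Proof.** Membership is Proposition 5.1. Given a graph as above, put $B_{il}=-1/2$ for each arc $l\to i$ and $B_{il}=0$ otherwise. Put $b_i=1/4$ and $\tau=1/20$. This is a network, and each of its $\tau$-solutions satisfies (19) with $\kappa=1/10$.

Construct the market of Sec. 3 with $1/\delta=\lceil n^2/(\gamma\tau)\rceil$. It has polynomial size and $J\ge1/\varepsilon$. Hence a $(1/J)$-equilibrium $P$ is an $\varepsilon$-equilibrium. The vector $z(P)$ is computable in polynomial time by solving (1), and it is a $\tau$-solution by Theorem 4.4. □

Consequently, unless all of PPAD is solvable in polynomial time, no price adjustment process with polynomial work per round reaches a $(1/J)$-equilibrium of every such market in polynomially many rounds. This applies to tâtonnement with any efficiently computable step sizes. It holds even though all but a fraction $\varepsilon$ of the investors in the hard markets have slack margin constraints.

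A slight disagreement among investors makes the problem hard at constant precision.

**Theorem 5.3.** *Fix $m,\alpha,\sigma^2,s^2,\eta$ as in Theorem 5.2. Consider markets that satisfy Definition 2.2, except that each investor may have her own vector $\mu^k$, with entries within $\eta$ of $1+A$. There is a constant $\varepsilon>0$, depending only on the fixed parameters, for which finding an $\varepsilon$-equilibrium is PPAD-complete.*

**Proof.** Use the same network, but take $\delta$ to be a sufficiently small constant, independent of $n$. Make two changes to the construction. Every block uses the locations of block $1$. Each investor in block $i$ lowers by $\delta$ her expected payoff for all stocks in the home sectors and bridges of the other blocks. Define $r_{kj}$ using the beliefs of type $k$.

Lemma 4.1 remains valid. Its proof uses the lenders' valuations and everyone's valuation of sector $0$, which are unchanged. For the remaining valuations, it needs only that they are constant within a sector up to $O(\varepsilon)$ and are at most $v_j(F_k)$.

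If type $k\ne0$ and sector $j$ belong to different blocks, then

$$
r_{kj}\le r_{k0}+O(\delta^2)-\delta/t_k,\qquad p_j\ge r_{k0}-O(\delta^2).
$$

Since $t_k=O(1)$, (8) shows that $k$ does not hold $j$. Therefore (13) still holds for every foreign sector that is held. Moreover, a type $k\ne0$ holds at most one bridge, so the term $O(nh)$ in the proof of Lemma 4.2 becomes $O(h)$.

No other estimate depends on $n$. Lemma 4.3 and part 1 of Theorem 4.4 follow as before, now with the constant $\varepsilon=\delta^{16}$. Membership is again Proposition 5.1. □

### 5.2. *Deciding uniqueness*

**Theorem 5.4.** *Fix $m,\alpha,\sigma^2,s^2,\eta$ as in Theorem 5.2. Deciding whether an $\eta$-uniform market has a unique equilibrium is coNP-hard. Moreover, there are $\eta$-uniform markets of size polynomial in $n$ with at least $2^n$ equilibria.*

**Proof.** Given a 3-CNF formula with $q\ge1$ clauses, create a node for each of the two literals of every variable, a node for each clause, and one further node $*$. For a literal $\ell$ with negation $\bar\ell$ and a clause $C$, use the inputs

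$$
I_\ell=z_\ell-z_{\bar\ell}+z_*-\tfrac32,\qquad
I_C=\sum_{\ell\in C}z_\ell-\tfrac12,\qquad
I_*=\sum_Cz_C-q+\tfrac12.
$$

Dividing by the number $n$ of nodes gives a network. Take $\tau=1/(4n)$, so that a displayed input of absolute value at least $1/2$ determines the value of its node.

The vector $z=0$ is always $\tau$-strict. A satisfying assignment gives a second $\tau$-strict vector, with ones at the true literals, all clauses and $*$. By Theorem 4.4, a satisfiable formula yields at least two equilibria.

Suppose that the formula is unsatisfiable, and let $z$ be a $\tau$-solution. Since $I_\ell+I_{\bar\ell}\le-1$, at least one of $z_\ell,z_{\bar\ell}$ is zero. The literals with positive values are thus consistent, so all literals of some clause $C$ have value zero. This forces $z_C=0$ and then $z_*=0$. It follows that every literal, and then every clause, has value zero. Hence $z=0$, and Theorem 4.4 shows that the market has exactly one equilibrium.

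For the last assertion, let $B$ be the identity matrix, $b_i=-1/2$ and $\tau=1/4$. All $2^n$ binary vectors are $\tau$-strict. □

When $A<1$ and $\delta$ is small, the equilibria just constructed satisfy $p_j\ge\mu_j/2$. The following comparison, which uses only known arguments, shows that multiplicity in this range needs all three ingredients: the margin requirement, the short-sale ban and the common factor.

**Proposition 5.5.** *Suppose that investors have common $\alpha$, $\mu>0$ and $\Sigma$. There is at most one equilibrium with $P\ge\mu/2$ in each of the following cases: (a) $m=0$; (b) $m>0$ and the constraint $\Phi\ge0$ is removed from (1); (c) $m>0$ and $\Sigma$ is diagonal.*

**Proof.** Case (a) follows from Theorem 4.2 of Tong *et al.* (2017a).

In case (b), the first-order conditions are $\mu-\alpha\Sigma\Phi^k=t_kP$. Averaging them, as in Frazzini and Pedersen (2014), gives $P=\bar P/\bar t$. Here $\bar P=\mu-\alpha\Sigma N/K$, and $\bar t$ is the average multiplier. Complementary slackness gives

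$$
\frac{t_k}{\bar t}=\max\left\{\frac1{\bar t},\
\frac{\bar P^\top(\alpha\Sigma)^{-1}\mu-L(\bar t\,n_0^k+\bar P^\top N^k)}{\bar P^\top(\alpha\Sigma)^{-1}\bar P}\right\}.
$$

The left-hand sides average to one, and the right-hand sides decrease strictly in $\bar t$. Thus $\bar t$ is unique.

Case (c) is the usual gross-substitutes argument. Demands are $\phi_j^k=(\mu_j-t_kp_j)^+/(\alpha\Sigma_{jj})$. Let $P\ne P'$ be two such equilibria, labeled so that $\rho=\max_jp'_j/p_j>1$. At a stock attaining this maximum, some investor $k$ holds a positive amount under $P'$ that is at least her holding under $P$. Then $t_k\ge\rho t'_k>1$, so her constraint binds at $P$, and $t'_kP'\le t_kP$.

The function $x\mapsto x(\mu_j-x)^+$ is nonincreasing for $x\ge\mu_j/2$. Hence $t'_kP'^\top\Phi^k(P')\ge t_kP^\top\Phi^k(P)$. Her spending under $P'$ is therefore at least $\rho LW^k(P)>LW^k(P')$, which is infeasible. □

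## 6. Conclusion

We have shown that adding any fixed rational margin requirement $0<m<1$ to a short-sale ban turns equilibrium pricing in the CAPM from a convex program into a PPAD-complete problem, and makes uniqueness coNP-hard to decide. The distribution of endowments alone can encode the difficulty, in a market with one utility function and one risk factor.

These are worst-case results. The hard markets are large, their equilibrium prices lie close together, and the constant in Theorem 5.3 is very small. Two cases are not settled here. The first is constant precision with fully homogeneous beliefs. The second is a complete ban on borrowing, $m=1$, where the relays no longer amplify.
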